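\documentclass[11pt,a4paper]{article}
\usepackage[hscale=0.8,vscale=0.78]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}
\newcommand{\wh}{\widehat}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Rem}{Remark}[section]

\title{Linear fractional stable motion: a sequential wavelet estimator of the $\al$ parameter and its optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
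Linear fractional stable motion has a self-similarity parameter $H$ and a stability parameter $\al$. We consider the symmetric case with $1/\al<H<1$. For known $H$, Ayache and Hamonier obtained a strongly consistent estimator of $\al$ from the largest wavelet coefficient at a given scale. Here the coefficients are read in $r$ rounds of $N$, and their scales and positions may depend on the earlier rounds. Without knowing $H$, we construct an estimator whose error is almost surely at most $N^{-((1+1/\al)^r-1)}$, up to logarithmic factors. For every $r$ we prove that this exponent is minimax among all schemes which read values of the process or spline wavelet coefficients. With three coefficients per round, the error is at most $\exp(-(1+1/\al)^r/r)$, and the base $1+1/\al$ cannot be increased.
\end{abstract}

\section{Introduction and statement of the main results}

Fix $\al\in(1,2)$, $H\in(1/\al,1)$ and $\sigma>0$, and write
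$$
a:=1/\al,\qquad \beta:=H-1/\al\in(0,1/2),\qquad \lambda:=1+1/\al .
$$
Let $Z$ be a two-sided c\`adl\`ag L\'evy process with $\E e^{iuZ(t)}=\exp(-|t|\,|\sigma u|^\al)$. Linear fractional stable motion (lfsm, see \cite{ST}) is the continuous version of
\begin{equation}
X(t):=\int_\R\big\{(t-v)_+^{\beta}-(-v)_+^{\beta}\big\}\,dZ(v).
\end{equation}
Our analyzing wavelet $\psi$ is \emph{any non-zero finite signed measure on $[0,1]$ of total mass zero}, and the wavelet coefficients are
\begin{equation}
d_{j,k}:=\int X\big(2^{-j}(k+u)\big)\,\psi(du).
\end{equation}
The usual coefficients correspond to a measure with a density. Increments of $X$ correspond to the difference of two Dirac masses.

Ayache and Hamonier \cite{AH} assume that $H$ is known and that $\psi$ has a continuous density with two vanishing moments. They prove that $H+j^{-1}\log_2\max_{0\le k<2^j}|d_{j,k}|$ converges almost surely to $1/\al$. Doubling $\sigma$ shifts this statistic by $1/j$, so in general its rate is at best logarithmic in the number of coefficients. Later estimators use $n$ equally spaced values of the path. Dang and Istas \cite{DI} reach the rate $n^{-1/2}$ for several self-similar stable processes by negative power variations. Mazur, Otryakhin and Podolskij \cite{MOP} estimate $(\sigma,\al,H)$ jointly for lfsm; their rate for $\al$ is $n^{-1/2}$ at low frequency and $n^{-1/2}\log n$ at high frequency. See also \cite{LP,MP}. In all these works the observations are chosen in advance.

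The framework of \cite{AH} gives access to the whole path on $[0,1]$, so the coefficients can be selected in the light of those already computed. Our goal is to find the best accuracy which can then be reached. A \emph{query} is a compactly supported finite signed measure $\mu$ of mass zero, and its \emph{answer} is $X(\mu):=\int X\,d\mu$. An \emph{$(N,r)$-scheme} has $r$ rounds. In each round it makes at most $N$ queries, which are measurable functions of the answers from the earlier rounds. The construction proceeds as follows.

\begin{itemize}
\item Close to a jump of $Z$, the coefficients have a known shape. Put $\Phi(x):=\int(u-x)_+^\beta\,\psi(du)$. Almost surely, each jump time $\tau\in(0,1)$ has a finite constant $C_\tau$ such that, for all $j\ge1$ and $k\in\Z$,
\begin{equation}\label{eq:shape}
\big|2^{j\beta}d_{j,k}-\Delta Z(\tau)\Phi(2^j\tau-k)\big|\le C_\tau\, j\,2^{-ja}\big(1+|2^j\tau-k|\big).
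\end{equation}
The dominant role of the jumps is familiar from the limit theory of power variations \cite{BLP}.

\item Suppose that $2^j\tau$ is known up to a bounded error. Fitting this shape to three coefficients of level $j$ gives estimators $\wh\beta$ and $\wh\tau$ such that, for large $j$,
\begin{equation}\label{eq:fit}
|\wh\beta-\beta|+2^j|\wh\tau-\tau|\le C'_\tau\, j\,2^{-ja}.
\end{equation}

\item The jump is now located to within about $2^{-\lambda j}$. A further round of $N$ coefficients can therefore work at a level close to $\lambda j+\log_2N$, and the operation can be repeated.
\end{itemize}

Zooming in by stages is classical in change-point estimation \cite{LBM,MBM}. The mechanism closest to ours is that of Indyk, Price and Woodruff \cite{IPW} in sparse recovery, where better localization raises the signal-to-noise ratio of the next round; a lower bound for that problem is given in \cite{PW}. Here it leads to the following theorem.

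\begin{Theo}\label{Th:up}
The estimators below, defined in Subsection~\ref{ss:up}, use only coefficients $d_{j,k}$ with $0\le k<2^j$, and require no knowledge of $H$ or $\sigma$.
\begin{itemize}
\item[(i)] There are an absolute constant $c$ and estimators $\wh\al_{N,r}$, based on $(N,r)$-schemes, such that almost surely, for some finite random $N_0$,
$$
|\wh\al_{N,r}-\al|\le\Big(\frac{(\log N)^c}{N}\Big)^{(1+1/\al)^r-1}\qquad\text{for all }N\ge N_0\text{ and all }r\ge1 .
$$
\item[(ii)] There are estimators $\widetilde\al_r$, based on $(3,r)$-schemes, such that almost surely, for some finite random $r_0$,
$$
|\widetilde\al_r-\al|\le\exp\big(-(1+1/\al)^r/r\big)\qquad\text{for all }r\ge r_0 .
$$
\end{itemize}
Both $N_0$ and $r_0$ are bounded in probability, uniformly over compact sets of parameters $(\al,H,\sigma)$.
\end{Theo}

Most of the paper is devoted to the converse. For an integer $q\ge2$, let $\mathcal M_q$ be the set of queries $\mu$ such that $\theta_\mu(t):=\mu((t,\infty))$ is piecewise polynomial of degree at most $q$, with at most $q$ knots. These queries include all values $X(t)$, $t\in\R$. For $q$ large enough, they also include all coefficients of a given finitely supported or piecewise polynomial wavelet. There is no restriction on scales or positions.

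\begin{Theo}\label{Th:low}
There is a constant $c=c(\al,H,q)$ with the following property. For all $N,r\ge1$ there exists $\al'\in(\al,2)$ with
$$
\al'-\al\ \ge\ \Delta_{N,r}:=\Big(\frac{1}{N\,(2^r\log 3N)^{c}}\Big)^{(1+1/\al)^r-1}
$$
such that, for every $(N,r)$-scheme with queries in $\mathcal M_q$, the laws of the answers under $(\al,H,\sigma)$ and $(\al',H,\sigma)$ are at total variation distance at most $1/2$. Hence, under one of these two parameters, any estimator of the stability parameter errs by at least $\Delta_{N,r}/2$ with probability at least $1/4$.
\end{Theo}

Thus the minimax exponent for $r$ rounds is exactly $(1+1/\al)^r-1$, whether or not $H$ and $\sigma$ are known. For $r=1$ it is the exponent $1/\al$ familiar from autoregressions with infinite variance \cite{DKL}. For $r=2$ it is already $2/\al+1/\al^2>5/4$. For fixed $N\ge3$, the best error lies between $\exp(-Cr\lambda^r)$ and $\exp(-\lambda^r/r)$. With $n$ queries in total and no limit on the number of rounds, it lies between $\exp(-Cn\lambda^n)$ and $\exp(-\lambda^{n/3}/n)$, so it is doubly exponentially small.

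\begin{Rem}
The cost which we count is the number of exact coefficients, not their resolution. When $H$ is unknown, the estimators use one coefficient at an extremely fine scale, so Theorem~\ref{Th:up} is not a statement about equally spaced data. Theorem~\ref{Th:up} holds for every $\psi$, whereas Theorem~\ref{Th:low} is proved only for queries in $\mathcal M_q$.
\end{Rem}

\section{Proofs}

\subsection{Proof of Relation (\ref{eq:shape})}

Fix $\rho\in(a,1-\beta)$. By L\'evy's inequality and scaling,
$$
\PR\Big(\sup_{|u|\le2^i}|Z(u)|>x2^{ia}(1+|i|)\Big)\le Cx^{-\al}(1+|i|)^{-\al},
$$
and the right side is summable over $i\in\Z$. So, almost surely,
\begin{equation}\label{eq:growth}
\sup_{u\ne0}\frac{|Z(u)|}{|u|^a(1+|\log|u||)}<\infty .
\end{equation}
Apply the Mecke formula \cite[Theorem 4.1]{LaPe} to the Poisson process of jumps. It shows that, almost surely, (\ref{eq:growth}) also holds at every jump time $\tau$ for
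$Z_\tau(u):=Z(\tau+u)-Z(\tau-)-\Delta Z(\tau)\one_{u\ge0}$.

The function $\Phi$ is absolutely continuous and vanishes on $[1,\infty)$. Since $\psi$ has mass zero, $\Phi(x)=O(|x|^{\beta-1})$ and $\Phi'(x)=O(|x|^{\beta-2})$ as $x\to-\infty$. Hence $\int\Phi'=0$ and $\int(1+|x|)^\rho|\Phi'(x)|\,dx<\infty$. We have
\begin{equation}\label{eq:rep}
2^{j\beta}d_{j,k}=\int\Phi(2^jv-k)\,dZ(v)=-\int Z\big(2^{-j}(k+x)\big)\Phi'(x)\,dx .
\end{equation}
The first equality is that of \cite{DA}; for a measure $\psi$, it follows by approximation with finitely supported measures. The second is an integration by parts, as in \cite{Tak}. By (\ref{eq:rep}), the difference in (\ref{eq:shape}) equals
$$
-\int Z_\tau\big(2^{-j}(x+k-2^j\tau)\big)\Phi'(x)\,dx .
$$
Moreover, (\ref{eq:growth}) bounds $|Z_\tau(2^{-j}y)|$ by a constant times $j2^{-ja}(1+|y|)^\rho$. Relation (\ref{eq:shape}) follows. \hfill$\Box$

\medskip
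To find a jump in the first place, we use a global version of this relation.

\begin{Lem}\label{lem:global}
Let $\mathcal J_\eta$ be the finite set of $\tau\in(0,1)$ with $|\Delta Z(\tau)|>\eta$. Almost surely, for every $\eta>0$,
$$
\limsup_{j\to\infty}\max_{0\le k<2^j}\Big|2^{j\beta}d_{j,k}-\sum_{\tau\in\mathcal J_\eta}\Delta Z(\tau)\Phi(2^j\tau-k)\Big|\le3\eta\|\Phi'\|_1 .
$$
\end{Lem}

\begin{proof}
The c\`adl\`ag function $Y:=Z-\sum_{\tau\in\mathcal J_\eta}\Delta Z(\tau)\one_{[\tau,\infty)}$ has no jump larger than $\eta$ in a neighbourhood of $[0,1]$. So there is $h>0$ such that $|Y(t+u)-Y(t)|\le3\eta$ for $t\in[0,1]$ and $|u|\le h$. By (\ref{eq:rep}), the quantity to be bounded is at most
$$
\int\big|Y(2^{-j}(k+x))-Y(2^{-j}k)\big|\,|\Phi'(x)|\,dx\le3\eta\|\Phi'\|_1+C\int_{|x|>2^jh}(1+|x|)^\rho|\Phi'(x)|\,dx,
$$
with $C$ random and finite. The last integral tends to $0$.
\end{proof}

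\subsection{Proof of Relation (\ref{eq:fit})}

Let $M\ge1$ be the order of the first non-zero moment of $\psi$, which exists by Weierstrass' theorem. For $b\in[0,1/2]$ and $y>0$, set
$$
\Lambda(b,y):=\int_0^1(y+u)^{b-M}\Psi(u)\,du,\qquad \Psi(u):=\int_{(u,1]}\frac{(t-u)^{M-1}}{(M-1)!}\,\psi(dt).
$$
Then $\int_0^1\Psi\ne0$, and Taylor's formula gives
\begin{equation}\label{eq:Lambda}
\Phi(-y)=\beta(\beta-1)\cdots(\beta-M+1)\,\Lambda(\beta,y),\qquad y>0 .
\end{equation}

\begin{Lem}\label{lem:inv}
There are integers $L>B\ge2$, depending only on $\psi$, with the following properties.
\begin{itemize}
\item[(i)] Let $\Phi_*(x):=\max_{k\in\Z}|\Phi(x-k)|$. Then $\inf\Phi_*>0$, and $|\Phi(x-k)|\le\Phi_*(x)/2$ whenever $|x-k|>B$.
\item[(ii)] On $[0,1/2]\times[-B,B]$, the map
$$
\mathcal R(b,x):=\Big(\log\frac{\Lambda(b,2L+x)}{\Lambda(b,L+x)},\ \log\frac{\Lambda(b,4L+x)}{\Lambda(b,2L+x)}\Big)
$$
is well defined and injective, and its inverse is Lipschitz.
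\end{itemize}
\end{Lem}

\begin{proof}
We have $\Lambda(b,y)=y^{b-M}\Lambda_0(b,1/y)$, where $\Lambda_0$ is smooth on $[0,1/2]\times[0,1]$ and $\Lambda_0(b,0)=\int_0^1\Psi$. So $|\Lambda(b,y)|\asymp y^{b-M}$ for $y$ larger than some $y_0$, uniformly in $b$. For each $x$, some integer $k$ has $k-x\in[y_0,y_0+1]$. Since $b-M\le-1/2$ and $\Phi=0$ on $[1,\infty)$, Part (i) follows from (\ref{eq:Lambda}).

As $L\to\infty$, the map $(b,\xi)\mapsto\mathcal R(b,L\xi)$ converges in $C^1([0,1/2]\times[-1/2,1/2])$ to
$$
(b-M)\Big(\log\frac{2+\xi}{1+\xi},\ \log\frac{4+\xi}{2+\xi}\Big).
$$
The ratio of these two coordinates depends only on $\xi$, and its derivative at $0$ is $-1/(4\log2)\neq0$. Hence the limit has a Lipschitz inverse on some rectangle $[0,1/2]\times[-\xi_0,\xi_0]$. This property is stable under small $C^1$ perturbations. It remains to take $L$ large, with $B/L\le\xi_0$.
\end{proof}

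We define \emph{the fit at $(j,k)$} as follows. Let $(\wh\beta,\wh x)$ be the lexicographically first point of $[0,1/2]\times[-B,B]$ whose image under $\mathcal R$ is closest to
\begin{equation}\label{eq:ratios}
\Big(\log\Big|\frac{d_{j,k+2L}}{d_{j,k+L}}\Big|,\ \log\Big|\frac{d_{j,k+4L}}{d_{j,k+2L}}\Big|\Big),
\end{equation}
and let $\wh\tau:=2^{-j}(k-\wh x)$. Suppose that $x:=k-2^j\tau\in[-B,B]$ for a jump time $\tau\in(0,1)$. By (\ref{eq:shape}) and (\ref{eq:Lambda}), the vector (\ref{eq:ratios}) equals $\mathcal R(\beta,x)+O(j2^{-ja})$ for large $j$, uniformly in such $k$. The same is then true of $\mathcal R(\wh\beta,\wh x)$, and Lemma~\ref{lem:inv}(ii) gives (\ref{eq:fit}). \hfill$\Box$

\subsection{Proof of Theorem~\ref{Th:up}}\label{ss:up}

The procedure depends on an initial level $J$, a window exponent $w\in\{0,J\}$ and a number of steps $n$. Put $j_1:=J$ and $\mathcal K_1:=\{0,\dots,2^J-1\}$. During the first step we read one extra coefficient and set
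$$
\wh H:=-\frac{\log_2|d_{j^*,0}|}{j^*},\qquad j^*:=4^{2^nJ}.
$$
If $H$ is known, one may take $\wh H=H$ instead. Step $s$ is the following.
\begin{enumerate}
\item Read $d_{j_s,k+iL}$ for $k\in\mathcal K_s$ and $i\in\{0,1,2,4\}$, omitting $i=0$ if $\mathcal K_s$ is a singleton.
\item Let $k_s$ be the first maximizer of $|d_{j_s,k}|$ over $\mathcal K_s$, and let $(\wh\beta_s,\wh\tau_s)$ be the fit at $(j_s,k_s)$. Let $\wh a_s$ be the point of $[1/2,1]$ closest to $\wh H-\wh\beta_s$.
\item Set $j_{s+1}:=\lfloor(1+\wh a_s)j_s-2\log_2j_s\rfloor+w$ and $\mathcal K_{s+1}:=\{k\in\Z:|k-\lfloor2^{j_{s+1}}\wh\tau_s\rfloor|<2^w\}$.
\end{enumerate}
The output is $\wh\al:=1/\wh a_n$. Only coefficients with $j\ge1$ and $0\le k<2^j$ are actually read; if a required quantity is unavailable or undefined, the output is $3/2$. The first step reads at most $2^J+1$ coefficients. Each later step reads at most $2^{w+3}$, and at most three when $w=0$.

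\begin{Prop}\label{prop:zoom}
There are an absolute constant $c$ and an almost surely finite $J_0$ such that, for all $J\ge J_0$, $w\in\{0,J\}$ and $n\ge1$,
\begin{equation}\label{eq:zoom}
-\log_2|\wh\al-\al|\ \ge\ a\lambda^{n-1}J+(\lambda^{n-1}-1)w-c\lambda^n\log J .
\end{equation}
Moreover, $J_0$ is bounded in probability, uniformly over compact sets of parameters.
\end{Prop}

\begin{proof}
The variables $2^{jH}d_{j,0}$ all have the same non-degenerate stable law. By the Borel--Cantelli lemma, $\big|\log_2|2^{jH}d_{j,0}|\big|\le\sqrt j$ for large $j$. Thus $|\wh H-H|\le2^{-2^nJ}$ for large $J$.

Put $\phi:=\inf\Phi_*$. Lemma~\ref{lem:inv}(i) has the following consequence.
\begin{itemize}
\item[$(*)$] Suppose that a finite set of integers contains all $k$ with $|k-2^j\tau|\le B$, and that the left side of (\ref{eq:shape}) is less than $|\Delta Z(\tau)|\phi/4$ on this set. Then every maximizer of $|d_{j,k}|$ over the set satisfies $|k-2^j\tau|\le B$.
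\end{itemize}

Let $z>0$ be the size of the largest jump in $(0,1)$. By (\ref{eq:shape}), $\liminf_J2^{J\beta}|d_{J,k_1}|\ge z\phi$. Choose $\eta$ with $3\eta\|\Phi'\|_1\le z\phi/2$. Since $\Phi$ tends to $0$ at infinity, Lemma~\ref{lem:global} shows that $k_1$ stays within a bounded distance of $2^J\mathcal J_\eta$. Then $(*)$ shows that, for large $J$, $|k_1-2^J\tau|\le B$ for some $\tau\in\mathcal J_\eta$. This $\tau$ may depend on $J$, but it ranges over a finite set. So the random constants below do not depend on $J$, $s$ or $n$.

Assume by induction that $J\le j_s\le(2^s-1)J$ and $|k_s-2^{j_s}\tau|\le B$. By (\ref{eq:fit}),
\begin{equation}\label{eq:as}
|\wh a_s-a|+2^{j_s}|\wh\tau_s-\tau|\le Cj_s2^{-aj_s}.
\end{equation}
For large $J$ this gives $j_s|\wh a_s-a|\le1$, and therefore
\begin{equation}\label{eq:js}
\big|j_{s+1}-(\lambda j_s+w-2\log_2j_s)\big|\le2 .
\end{equation}
It follows that $j_s+w\le j_{s+1}\le2j_s+J$ and that $2^{j_{s+1}}|\wh\tau_s-\tau|\le C2^w/j_s\le2^w/4$.

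If $w=0$, we get $|k_{s+1}-2^{j_{s+1}}\tau|\le2\le B$. If $w=J$, then $\mathcal K_{s+1}$ contains every integer within $B$ of $2^{j_{s+1}}\tau$, and only integers within $2^{J+1}$ of it. Since $j_{s+1}\ge2J$, the error in (\ref{eq:shape}) on this set is at most $Cj_{s+1}2^{-(a-1/2)j_{s+1}}$, and $(*)$ applies. In both cases all the required indices are admissible, because $\tau\in(0,1)$. The induction is complete.

Iterating (\ref{eq:js}) yields
$$
j_n\ge\lambda^{n-1}J+\frac{\lambda^{n-1}-1}{a}\,w-\lambda^{n-1}\sum_{s\ge1}\lambda^{-s}(2s+2\log_2J+2).
$$
By (\ref{eq:as}), $|\wh\al-\al|\le j_n^22^{-aj_n}$ for large $J$. Since $j_n\le2^nJ$ and $\lambda>3/2$, we obtain (\ref{eq:zoom}).

Finally, let the parameters vary in a compact neighbourhood small enough for one $\rho$ to serve throughout. The deterministic constants are then uniform. The threshold $J_0$ is controlled by the following quantities:
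a lower bound for $z$, which fixes $\eta$; the level from which the bound on $d_{j,0}$ holds; the cardinality of $\mathcal J_\eta$ and its distance to $\{0,1\}$; the suprema (\ref{eq:growth}) for $Z$ and for the $Z_\tau$ with $\tau\in\mathcal J_\eta$; and the number $h$ in the proof of Lemma~\ref{lem:global}.
All but $h$ are controlled uniformly in probability by the Poisson law of the jumps and the tail bounds used above. As for $h$, the law of $Z$ deprived of its jumps larger than $\eta$ depends continuously on the parameters, so these laws form a tight family in the Skorokhod space. It remains to recall that the ordinary modulus of continuity is at most twice the Skorokhod modulus plus the largest jump \cite[Section 12]{Bil}.
\end{proof}

For Part (i) of the theorem, take $w=J=\lfloor\log_2N\rfloor-3$ and $n=r$. The right side of (\ref{eq:zoom}) is then at least $(\lambda^r-1)(J-3c\log J)$.

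For Part (ii), take $w=0$ and $J=\lfloor\log_2\log r\rfloor$. Spread the first step over $\lceil(2^J+1)/3\rceil$ rounds, and perform one step in each remaining round. Then $n\ge r-\frac13\log r-1$, so $\lambda^n\ge\frac12r^{-1/4}\lambda^r$, and (\ref{eq:zoom}) gives the claim for large $r$. For small $N$ or $r$, where $J\ge 1$ fails, the estimators are set to $3/2$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{Th:low}}

We may take $\sigma=1$. We may also assume that each round has exactly $N$ queries and that the queries are linearly independent, since a redundant query can be replaced by a new one. Set
$$
K:=\lceil c_02^r\log3N\rceil,\qquad A:=NK^{c_1},\qquad \ep:=A^{-(\lambda^r-1)},\qquad 1/\al':=a-\ep .
$$
Let $\ep_0:=1$, and let $\ep_s$ be the largest integer power of $2$ not exceeding $A^{-(\lambda+\dots+\lambda^s)}$. We first choose $c_1\ge2$ large, and then $c_0$ large in terms of $c_1$. From now on, $C$ depends only on $(\al,H,q)$, and
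$$
u\lesssim u'\quad\text{means}\quad u\le K^Cu' .
$$
Since $\lambda<2$ and $\al(\lambda^r-1)=1+\lambda+\dots+\lambda^{r-1}$, for large $c_0$ we have
\begin{equation}\label{eq:par}
\max(A,\ep^{-1},\ep_{r-1}^{-1})\le e^{K/10},\qquad \ep\le\frac1K,\qquad \ep_s^{1/\lambda}\le\frac{2\ep_{s-1}}A,\qquad \ep^\al\le\frac{2\ep_{r-1}}A .
\end{equation}
The arguments below are written for $(a,\beta)$. They apply equally to $(a-\ep,\beta+\ep)$, with the same $K$, $A$, $\ep$, $\ep_s$ and uniform constants.

We use the conditionally Gaussian series representation of stable integrals \cite[Chapter 3]{ST}. A \emph{configuration} is a countable family $\Pi$ of \emph{atoms} $p=(v,\gamma)\in\R\times(0,\infty)$ with $\sum_p\gamma^{-2a}(1+|v|)^{2\beta-2}<\infty$. Since $\al(1-\beta)>1$, a point process of bounded intensity is almost surely a configuration. With independent standard normal variables $g_p$, put
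$$
f_\mu(v):=\int(t-v)_+^\beta\,\mu(dt),\qquad X_\Pi(\mu):=c_\al\sum_{p\in\Pi}g_p\gamma^{-a}f_\mu(v),\qquad \|f\|_\Pi^2:=\sum_{p\in\Pi}\gamma^{-2a}f(v)^2,
$$
where $c_\al:=\sqrt2\,\Gamma(1-\al/2)^{-a}$. By Kolmogorov's criterion, $X_\Pi(\mu)$ is the integral against $\mu$ of a continuous Gaussian process $X_\Pi$. If $\Pi$ is Poisson with Lebesgue intensity, then $\E e^{iX_\Pi(\mu)}=\exp(-\|f_\mu\|_\al^\al)$, so $X_\Pi$ has the law of $X$. We denote by $P^s_\Pi$ the law, for fixed $\Pi$, of the answers in the first $s$ rounds when the scheme is applied to $X_\Pi$.

To each dyadic interval $I\subset\R$, of any generation, attach the \emph{box} $I\times[K/|I|,2K/|I|)$. The boxes have area $K$ and tile the half-plane. A configuration is \emph{regular} if every box contains between $1$ and $3K$ atoms. From now on, $\Pi$ is the random regular configuration whose boxes are independent, each with the Poisson law conditioned on this constraint.

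Let $\F_s$ be generated by the numbers of atoms in the boxes, the ordinates $\gamma$, and, for each atom in the box of $I$, the dyadic interval of length $\ep_s|I|$ which contains $v$. Given $\F_s$, the abscissas are independent and uniform on these intervals. Set
$$
\overline P^s:=\E[P^s_\Pi\mid\F_s],\qquad \delta_s:=\E\,\TV(P^s_\Pi,\overline P^s),\qquad \delta_0=0 .
$$
The theorem will follow from three lemmas. The first says that $s$ rounds reveal almost nothing about the atoms beyond $\F_s$. Primes refer to the parameter $\al'$.

\begin{Lem}\label{lem:hide}
For every $s<r$, one has $\delta_s\le1/K$.
\end{Lem}

\begin{Lem}\label{lem:reg}
The law $Q$ of the answers for $X$ satisfies $\TV(Q,\E P^r_\Pi)\le2/K$.
\end{Lem}

\begin{Lem}\label{lem:alpha}
One has $\E\,\TV(P^r_\Pi,P'^{\,r}_\Pi)\le4/K$.
\end{Lem}

Their proofs rest on a deterministic expansion, valid for arbitrarily irregular knots, and on a Gaussian comparison. A \emph{bump} is a function which vanishes outside an interval of some length $h$ and is Lipschitz on $\R$ with constant $h^{-1-a}$. For $T=\{t_0<\dots<t_m\}$, let $V_T$ be the space of queries $\mu$ such that $\theta_\mu$ is piecewise polynomial of degree at most $q$, with knots in $T$.

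\begin{Prop}\label{prop:bumps}
Let $1\le m\le qNr$. There are bumps $e_n$ and weights $\omega_n\in(0,1]$, depending measurably on $T$ and not on $\Pi$, such that $\sum_n\omega_n^{1/2}\lesssim N$ and the following holds. For every regular $\Pi$ and every $f=f_\mu$ with $\mu\in V_T$,
\begin{equation}\label{eq:bumps}
f=\sum_n\zeta_n\omega_ne_n,\qquad\text{with}\quad\sum_n\zeta_n^2\lesssim\|f\|_\Pi^2 .
\end{equation}
The series converges in $L^\al$, and in Lipschitz norm on compact subintervals of $\R\setminus T$.
\end{Prop}

\begin{proof}
Note that $m\lesssim N$ and $m\le e^{K/10}$. Write $h_i:=t_i-t_{i-1}$, $D(v):=\operatorname{dist}(v,T)$ and
$$
\|\mu\|:=\max_{1\le i\le m}h_i^H\sup_{(t_{i-1},t_i)}|\theta_\mu|,\qquad U(v):=\max_{1\le i\le m}\min\Big(\frac{D(v)}{h_i},\frac{h_i}{|v-t_i|}\Big)^{1-H}\le1 .
$$
By Fubini's theorem, $f(v)=\beta\int\theta_\mu(t)(t-v)_+^{\beta-1}dt$.

\smallskip
\emph{Step 1: an upper bound for $f$.} Let $\theta$ be a polynomial of degree at most $q$, bounded by $1$ on $[0,1]$. Then $\int_0^1\theta(t)(t-v)_+^{\beta-1}dt$ has the form $(1-v)_+^\beta P_1(v)-(-v)_+^\beta P_0(v)$, where $P_0$ and $P_1$ are polynomials with bounded coefficients. We use this form for $v\ge-2$, and the integral for $v<-2$. After rescaling, we see that for $v\notin T$ the function $f$ extends holomorphically to the disc of centre $v$ and radius $D(v)/2$. On this disc,
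\begin{equation}\label{eq:holo}
D(v)^a|f|\le C\|\mu\|\sum_i\Big(\frac{D(v)}{h_i}\Big)^a\Big(1+\frac{|v-t_i|}{h_i}\Big)^{\beta-1}\le Cm\|\mu\|\,U(v).
\end{equation}
The last inequality uses $D(v)\le|v-t_i|$ and $a>1-H$.

\smallskip
\emph{Step 2: a lower bound for $f$.} We claim that
\begin{equation}\label{eq:inverse}
\|\mu\|\le C\|f\|_\al .
\end{equation}
By translation and scaling, it suffices to treat an interval $(t_{i-1},t_i)=(0,1)$. For $\varphi\in C_c^\infty(0,1)$, put $\varphi^\sharp(v):=\int_{-\infty}^v\varphi'(u)(v-u)^{-\beta}du$. This function is bounded, vanishes for $v\le0$, and is $O(v^{-1-\beta})$ at infinity. The beta integral gives
$$
\int f\varphi^\sharp=\frac{\pi\beta}{\sin\pi\beta}\int\theta_\mu\varphi .
$$
Choose $q+1$ functions $\varphi$ dual to the monomials on $(0,1)$. H\"older's inequality then gives (\ref{eq:inverse}).

\smallskip
\emph{Step 3: counting Whitney intervals.} Let $W$ range over the maximal dyadic intervals with $\operatorname{dist}(W,T)\ge20|W|$. They partition $\R\setminus T$. On the concentric interval $W^*$ of length $3|W|$ we have $D\asymp|W|$, so the $W^*$ have bounded overlap. Let $U_W$ be the value of $U$ at the centre of $W$, and let $\omega_W:=\min(1,m^9U_W)^{1/2}$. We claim that
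\begin{equation}\label{eq:count}
\sum_WU_W^{1/4}\le\sum_W\omega_W^{1/2}\le C\int\min(1,m^9U)^{1/4}\,\frac{dv}{D}\lesssim m .
\end{equation}
Only the last inequality needs proof. Let $R\ge2$. The set $\{U\ge R^{H-1}\}$ is the union of the sets
$$
E_i:=\{v:\ D(v)\ge h_i/R,\ |v-t_i|\le Rh_i\}.
$$
Call the components of $\R\setminus T$ gaps. In each bounded gap $I$, the points with $D\ge|I|/(4R^2)$ contribute at most $C\log R$ to $\int dv/D$. Any other point of $E_i$ lies in a gap longer than $4Rh_i$. At most two such gaps meet $E_i$, and each contributes at most $C\log R$, because $h_i/R\le D\le Rh_i$ on $E_i$. So $\bigcup_iE_i$ contributes at most $Cm\log R$.

Outside this union, $(m^9U)^{1/4}\le m^3R^{(H-1)/8}U^{1/8}$. Integrating gap by gap, we find
$$
\int U^{1/8}\,\frac{dv}D\le\sum_i\int\min\Big(\frac D{h_i},\frac{h_i}D\Big)^{(1-H)/8}\frac{dv}D\le Cm^2 .
$$
The choice $R=(2m)^{32/(1-H)}$ proves (\ref{eq:count}).

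\smallskip
\emph{Step 4: sampling at the atoms.} Put $F_W:=\max_{0\le l\le5}|W|^{a+l}\sup_{W^*}|f^{(l)}|$. Let $\|f\|_{\Pi,W}^2$ be the part of the sum $\|f\|_\Pi^2$ with $v\in W^*$. Then
\begin{equation}\label{eq:FW}
F_W\le Cm\|\mu\|U_W,\qquad F_W\lesssim\|f\|_{\Pi,W}+e^{-K}m\|\mu\|U_W .
\end{equation}
The first bound follows from (\ref{eq:holo}) and Cauchy's inequalities. For the second, let $P$ be the Taylor polynomial of degree $K$ of $f$ at the centre of $W$. The disc in (\ref{eq:holo}) has radius at least $10|W|$, so replacing $f$ by $P$ in $F_W$ costs at most $Ce^{-K}m\|\mu\|U_W$. Markov's polynomial inequality reads $\sup_{W^*}|P'|\le2K^2|W^*|^{-1}\sup_{W^*}|P|$. Cut $W^*$ into dyadic intervals of length between $|W|/(8K^2)$ and $|W|/(4K^2)$. By regularity, each of them contains the abscissa of an atom with $\gamma\le16K^3/|W|$. Markov's inequality shows that $\sup_{W^*}|P|$ is at most twice the maximum of $|P|$ over these abscissas. Applied up to five more times, it gives the second bound.

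By (\ref{eq:inverse}), (\ref{eq:count}) and the first bound in (\ref{eq:FW}),
$$
\|\mu\|\le C\sum_WF_W\lesssim\big(\sup_WF_W\big)^{1/2}\,(m\|\mu\|)^{1/2}\,m .
$$
With the second bound, this gives $\|\mu\|\lesssim m^3\|f\|_\Pi+m^4e^{-K}\|\mu\|$. Since $m^4e^{-K}\le e^{-K/2}$, we conclude that $\|\mu\|\lesssim m^3\|f\|_\Pi$. Now use the second bound of (\ref{eq:FW}) when $\omega_W=1$, and the first when $\omega_W<1$. This yields
\begin{equation}\label{eq:sumFW}
\sum_W\frac{F_W^2}{\omega_W^2}\lesssim\|f\|_\Pi^2\Big(1+e^{-2K}m^8\sum_WU_W^2+\frac1m\sum_WU_W\Big)\lesssim\|f\|_\Pi^2 .
\end{equation}

\smallskip
\emph{Step 5: the expansion.} Take a smooth partition of unity $(\chi_W)$ on $\R\setminus T$, with $\chi_W$ supported in the interior of $W^*$ and $|\chi_W^{(l)}|\le C|W|^{-l}$ for $l\le5$. For $i\ge1$, put
$$
e_{W,i}(v):=\frac{\one_{W^*}(v)}{\pi i\,|W^*|^a}\,\sin\frac{\pi i(v-\inf W^*)}{|W^*|},\qquad \omega_{W,i}:=i^{-3}\omega_W .
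$$
These functions are bumps. After five integrations by parts, the sine series of $f\chi_W$ takes the form $\sum_i\zeta_{W,i}\omega_{W,i}e_{W,i}$ with $|\zeta_{W,i}|\le Ci^{-1}F_W/\omega_W$. The required bounds follow from (\ref{eq:count}) and (\ref{eq:sumFW}). Convergence holds because $\sum|\zeta_n|\omega_n<\infty$, $\|e_n\|_\al\le1$, and the family $(W^*)$ is locally finite off $T$.
\end{proof}

Call a centred continuous Gaussian process $G$ \emph{non-degenerate} if $\Var G(\mu)>0$ for every non-zero $\mu$ in the span of $\mathcal M_q$. By (\ref{eq:inverse}), which holds for any $m$, a configuration with dense abscissas gives such a process.

\begin{Lem}\label{lem:gauss}
Let $G$ be non-degenerate.
\begin{itemize}
\item[(i)] Let $S$ and $S'$ be fixed continuous functions. Let $V$ be the span of the queries when a scheme is applied to $G+S$, and put $|S'-S|_V:=\sup\{|(S'-S)(\mu)|:\mu\in V,\ \Var G(\mu)\le1\}$. For every $\eta>0$, the laws of the answers for $G+S$ and $G+S'$ are at distance at most $\eta+\PR(|S'-S|_V>\eta)$.
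\item[(ii)] Let $(g_p)$ be independent standard normal variables, jointly Gaussian with $G$. Apply a scheme to $G$. Given the first $n$ answers, $(g_p)$ is Gaussian with covariance at most the identity. Its conditional mean $(\wh g_p)$ satisfies $\E\sum_p\wh g_p^{\,2}\le n$ and $\E\sum_p|\wh g_p|^K\le K^Kn$.
\end{itemize}
\end{Lem}

\begin{proof}
Orthonormalize the successive queries for the covariance of $G$, which gives $\nu_1,\nu_2,\dots$. Each $\nu_i$ is fixed by the previous answers, so the ordinary Gaussian regression formula applies at each step. It shows that the $\xi_i:=G(\nu_i)$ are independent standard normal variables.

(i) Subtract $S(\nu_i)$ from the answer to $\nu_i$. This is an invertible transformation of the answers. For $G+S$ it gives $\xi_i$. For $G+S'$ it gives a variable with conditional law $\mathcal N(s_i,1)$, where $s_i:=(S'-S)(\nu_i)$ is predictable and $\sum_is_i^2=|S'-S|_V^2$. Consider the third law obtained by replacing $s_i$ by $0$ as soon as $\sum_{l\le i}s_l^2>\eta^2$. The Kullback--Leibler divergence of the first law from the third is at most $\eta^2/2$, so their distance is at most $\eta$ by Pinsker's inequality. The third law coincides with the second on $\{\sum_is_i^2\le\eta^2\}$. This proves (i).

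(ii) Let $w_{i,p}$ be the value of $\operatorname{Cov}(g_p,G(\mu))$ at $\mu=\nu_i$. The regression formula gives the claim on the covariance, together with $\wh g_p=\sum_{i\le n}w_{i,p}\xi_i$. By Bessel's inequality, $\sum_iw_{i,p}^2\le1$ and $\sum_pw_{i,p}^2\le1$. The second moment bound follows. Viewing the $\xi_i$ as Brownian increments makes $\wh g_p$ a stochastic integral with bracket $\sum_iw_{i,p}^2$. Burkholder's inequality $\|Y\|_K\le K\|\langle Y\rangle^{1/2}\|_K$ for continuous martingales \cite{Bur} then gives $\E|\wh g_p|^K\le K^K\,\E\sum_iw_{i,p}^2$. It remains to sum over $p$.
\end{proof}

We now describe a setting common to the three lemmas. Fix $s\le r$, and let $\widetilde\Pi$ be some auxiliary randomness, which may include further atoms. Suppose that, given $(\Pi,\widetilde\Pi)$, we have jointly Gaussian centred continuous processes $G,S,S'$ with these properties: $G$ is non-degenerate and independent of $(S,S')$; $G+S$ has the law of $X_\Pi$; and
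$$
(S'-S)(\mu)=\sum_pg_p\,b_p(f_\mu).
$$
Here the $b_p$ are linear forms, and the $g_p$ are independent standard normal variables, jointly Gaussian with the three processes.

Apply the scheme to $G+S$. Let $y$ be the answers of the first $s-1$ rounds, and let $T$ be the set of knots of the queries of the first $s$ rounds. The set $T$, and hence the family $(e_n,\omega_n)$, is a function of $y$. Call $T$ \emph{free} if it contains the abscissa of no atom. Suppose that, for free $T$, each $b_p$ can be applied term by term to (\ref{eq:bumps}).

Let $\Xi$ be a function of $(\Pi,\widetilde\Pi,T)$, understood to be infinite when $T$ is not free, such that:
\begin{itemize}
\item[(a)] whenever $\sup_p|u_p|\le K^2$ and $\sum_pu_p^2\le K^2N(s-1)$, one has
$$
\sum_n\omega_n^2\Big\{\Big(\sum_p|u_pb_p(e_n)|\Big)^2+\sum_pb_p(e_n)^2\Big\}\le\Xi\,;
$$
\item[(b)] if $\Xi<1$, then $\Var G(\mu)\ge\frac12\Var X_\Pi(\mu)$ for all $\mu\in V_T$.
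\end{itemize}
Finally, let $\Eb$ denote expectation when $y$ is instead drawn from $\overline P^{s-1}$, conditionally independently of $(\Pi,\widetilde\Pi)$ given $\F_{s-1}$.

\begin{Lem}\label{lem:comp}
Suppose that $\Eb\min(1,\Xi)\lesssim N/A$. Consider the laws, given $(\Pi,\widetilde\Pi)$, of the first $s$ rounds of answers for $G+S$ and for $G+S'$. Their mean distance is at most $\delta_{s-1}+4K^{-2}$.
\end{Lem}

\begin{proof}
Let $\wh g$ be the conditional mean of $g$ given $(\Pi,\widetilde\Pi,y)$. By Lemma~\ref{lem:gauss}(ii), applied to $G+S$, the sequence $u=\wh g$ satisfies the two constraints in (a) outside an event of probability at most $2K^{-2}$. Suppose that it does, and that $\Xi<1$. Expand in a basis of $V_T$ which is orthonormal for $\|f_\mu\|_\Pi$. By (b), (\ref{eq:bumps}), the Cauchy--Schwarz inequality and (a),
$$
\E\big[|S'-S|_V^2\,\big|\,\Pi,\widetilde\Pi,y\big]\le C\sup_f\Big(\sum_p\wh g_pb_p(f)\Big)^2+C\sum_p\sup_fb_p(f)^2\lesssim\Xi .
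$$
The suprema are over $f=f_\mu$ with $\mu\in V_T$ and $\|f\|_\Pi\le1$. Apply Lemma~\ref{lem:gauss}(i) conditionally on $(S,S')$, with $\eta=K^{-2}$, and then Markov's inequality. The mean distance is at most $3K^{-2}+\E\min(1,K^C\Xi)$.

The laws of $(\Pi,\widetilde\Pi,y)$ under $\E$ and $\Eb$ are at distance at most $\delta_{s-1}$. Hence
$$
\E\min(1,K^C\Xi)\le\delta_{s-1}+K^C\,\Eb\min(1,\Xi).
$$
Since $N/A=K^{-c_1}$, the last term is at most $K^{-2}$ when $c_1$ is large.
\end{proof}

In each application the abscissas have densities given $(\F_{s-1},y)$ under $\Eb$, so $T$ is then almost surely free. We will also use two observations.

First, for a bump carried by an interval of centre $v_0$ and length $h$, give the atoms the coordinates
$$
x:=h\gamma,\qquad z:=(v-v_0)/h .
$$
If the bump is a function of $y$, and $F(x,z)\ge0$ is non-increasing in $x$, then
\begin{equation}\label{eq:int}
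\Eb\Big[\sum_{p\in\Pi}F(x,z)\,\Big|\,\F_{s-1},y\Big]\le\frac6{\ep_{s-1}}\int_\R\int_0^\infty F(x,z)\,dx\,dz .
\end{equation}
Indeed, each box holds at most $3K$ atoms, so the boxes with $|I|=2^{-j}$ contribute at most $3K2^j\ep_{s-1}^{-1}\int F(hK2^j,z)\,dv$. By monotonicity, this is at most $6\ep_{s-1}^{-1}$ times the integral of $F$ over the strip $K2^{j-1}\le\gamma<K2^j$. We conclude by summing over $j$, since $d\gamma\,dv=dx\,dz$.

Second, suppose that two centred Gaussian processes $Y$ and $Y'$ are built from the same $g_p$. Let $(\widetilde Y,\widetilde Y')$ be an independent copy of the pair. We can pass from the law of $Y$ to that of $Y'$ through
\begin{equation}\label{eq:hybrid}
\frac{\widetilde Y+Y}{\sqrt2},\qquad\frac{\widetilde Y+Y'}{\sqrt2},\qquad\frac{\widetilde Y'+Y'}{\sqrt2}.
\end{equation}
The first two processes are compared by taking $(G,S,S')=(\widetilde Y,Y,Y')/\sqrt2$, for which (b) is automatic. The last two are compared in the same way, with the roles of $Y$ and $Y'$ exchanged.

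\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Obtain $\widetilde\Pi$ from $\Pi$ by redrawing all the abscissas independently, given $\F_s$; denote the new ones by $\tilde v$. The pair $(\Pi,\widetilde\Pi)$ is exchangeable given $\F_s$. By convexity, $\delta_s\le\E\,\TV(P^s_\Pi,P^s_{\widetilde\Pi})$. Use (\ref{eq:hybrid}) with $Y=X_\Pi$ and $Y'=X_{\widetilde\Pi}$, so that
$$
b_p(f)=2^{-1/2}c_\al\gamma^{-a}\big(f(\tilde v)-f(v)\big).
$$
Since $|\tilde v-v|\le2K\ep_s/\gamma$, every bump $e$ satisfies
$$
|b_p(e)|\lesssim\ep_s\,x^{-1-a}\big(\one_{|z|\le1}+\one_{|\tilde z|\le1}\big).
$$
Condition (a) holds with $\Xi^{1/2}:=2K^2\sum_n\omega_n\sum_p|b_p(e_n)|$. We have $\min(1,\Xi)\le\min(1,\Xi^{1/2})$, and the function $\min(1,\cdot)$ is subadditive. So (\ref{eq:int}), applied to both configurations, and (\ref{eq:par}) give
$$
\Eb\min(1,\Xi)\lesssim\frac1{\ep_{s-1}}\,\Eb\sum_n\int_0^\infty\min\big(1,\omega_n\ep_sx^{-1-a}\big)dx\lesssim\frac{\ep_s^{1/\lambda}}{\ep_{s-1}}\,\Eb\sum_n\omega_n^{1/2}\lesssim\frac NA .
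$$
By Lemma~\ref{lem:comp}, $\delta_s\le2\delta_{s-1}+8K^{-2}$. Hence $\delta_s\le2^{s+3}K^{-2}\le1/K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
A Poisson variable of mean $K$ is at least $3K$ with probability at most $e^{-K}$. So it falls outside $[1,3K]$ with a probability $\pi_0\le2e^{-K}$. Select each box independently with probability $\pi_0$. In the selected boxes, remove the atoms of $\Pi$, and insert independent Poisson samples conditioned to have a number of points outside $[1,3K]$. The resulting configuration is exactly Poisson.

Let $\Pi^-$ and $\Pi^+$ be the removed and the inserted atoms, and take $s=r$ and
$$
G=X_{\Pi\setminus\Pi^-},\qquad S=X_{\Pi^-},\qquad S'=X_{\Pi^+}.
$$
The abscissas of $\Pi\setminus\Pi^-$ are almost surely dense, so $G$ is non-degenerate. For $p\in\Pi^\pm$ we have $b_p(f)=\pm c_\al\gamma^{-a}f(v)$, and hence $|b_p(e)|\le Cx^{-a}\one_{|z|\le1}$. Put
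$$
\Xi:=K^CN\sum_n\omega_n^2\sum_{p\in\Pi^-\cup\Pi^+}b_p(e_n)^2,
$$
with $C$ large. Condition (a) follows from the Cauchy--Schwarz inequality. If $\Xi<1$, then (\ref{eq:bumps}) gives $\|f_\mu\|_{\Pi^-}^2\le\frac12\|f_\mu\|_\Pi^2$ on $V_T$, which is (b).

The selection and $\Pi^+$ are independent of $(\Pi,y)$, and $\Pi^+$ has intensity at most $e^{-K}$. So (\ref{eq:int}) holds for $\Pi^-\cup\Pi^+$ with an extra factor $3e^{-K}$. By (\ref{eq:par}),
$$
\Eb\min(1,\Xi)\lesssim\frac{Ne^{-K}}{\ep_{r-1}}\,\Eb\sum_n\omega_n^{\al}\lesssim\frac{N^2e^{-K}}{\ep_{r-1}}\le\frac NA .
$$
Lemmas~\ref{lem:comp} and~\ref{lem:hide}, together with the convexity of total variation, complete the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alpha}]
Use (\ref{eq:hybrid}) with $s=r$, $Y=X_\Pi$ and $Y'=X'_\Pi$. To cover both comparisons, consider the passage from $(a,\beta)$ to $(a-t,\beta+t)$, where $t=\pm\ep$. By the beta integral, the kernel with exponent $\beta+t$ is
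$$
-\frac{\Gamma(1+\beta+t)}{\Gamma(1+\beta)\Gamma(1+t)}\int_0^\infty f_\mu'(v+u)\,u^t\,du .
$$
Therefore, with a constant $\kappa=1+O(\ep)$,
$$
b_p(f)=2^{-1/2}c_\al\gamma^{-a}\Big(-\kappa\int_0^\infty f'(v+u)(\gamma u)^t\,du-f(v)\Big).
$$
If $v\notin T$, integrate by parts on $u\ge D(v)/2$. Since $u^{t-1}$ belongs to $L^{\al/(\al-1)}$ there, $b_p$ can be applied term by term to (\ref{eq:bumps}).

Write a bump as $e(v)=h^{-a}\varphi(z)$, where $\varphi$ is $1$-Lipschitz and supported in $[-1/2,1/2]$. Put $\varphi_t(z):=-\int_0^\infty\varphi'(z+u)u^t\,du$. For $z\ge-1$,
$$
|\varphi_t(z)-\varphi(z)|\le\int_0^2|u^t-1|\,du\le C\ep,
$$
and both functions vanish for $z>1/2$. For $z<-1$, we have $\varphi_t(z)=t\int_0^\infty\varphi(z+u)u^{t-1}du=O(\ep|z|^{\ep-1})$. Also, $|\kappa x^t-1|\le C\ep(1+|\log x|)\max(x,1/x)^\ep$. Now $b_p(e)$ is a constant multiple of $x^{-a}(\kappa x^t\varphi_t(z)-\varphi(z))$, and $\ep\le1/K$. Hence
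\begin{equation}\label{eq:bp}
|b_p(e)|\lesssim\ep\,x^{-a}\max(x,1/x)^{2/K}(1+|z|)^{1/K-1}.
\end{equation}

Call an atom \emph{near} the bump if $x<1$ and $|z|\le1/x$, and \emph{far} otherwise. By regularity, at most $CK$ atoms have $x\in[2^l,2^{l+1})$ and $z$ in a given interval of length $2^{-l}$. Since $1/2<a<1$, (\ref{eq:bp}) gives
$$
\sum_{\rm far}b_p(e)^2\lesssim\ep^2\Big(\sum_{l\ge0}2^{l(1-2a+4/K)}+\sum_{l<0}2^{l(2-2a-6/K)}\Big)\lesssim\ep^2 .
$$
The same count gives $\sum_{\rm near}x^{2/K}\le CK^2$. By the Cauchy--Schwarz inequality,
$$
\Big(\sum_{\rm near}|b_p(e)|\Big)^2\lesssim\ep^2\,\Sigma(e),\qquad\text{where}\quad\Sigma(e):=\sum_{p\in\Pi}x^{-2\bar a}(1+|z|)^{2/K-2},\quad \bar a:=a+\frac3K .
$$
In (a), we use the bound on $\sup_p|u_p|$ for the near atoms, and the bound on $\sum_pu_p^2$ for the far ones. Thus we may take
$$
\Xi:=K^C\ep^2\sum_n\omega_n^2\big\{1+N(r-1)+\Sigma(e_n)\big\}.
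$$
For large $K$ and every $u>0$,
$$
\int_\R\int_0^\infty\min\big(1,u^2x^{-2\bar a}(1+|z|)^{2/K-2}\big)dx\,dz\le Cu^{1/\bar a}\int_\R(1+|z|)^{-(1-1/K)/\bar a}dz\le Cu^{1/\bar a}.
$$
Apply this with $u=\ep\omega_n$, and use (\ref{eq:int}). Since $1/\bar a\ge\al-12/K\geq 1$, we obtain
$$
\Eb\min(1,\Xi)\lesssim\ep^2N\big(1+N(r-1)\big)+\frac{N\ep^{\al-12/K}}{\ep_{r-1}} .
$$
The second term is at most $CN/A$ by (\ref{eq:par}). The first is $\lesssim N/A$, because $\ep^2\le1/A$ if $r=1$, and $\ep\le1/A$ if $r\ge2$. By Lemmas~\ref{lem:comp} and~\ref{lem:hide}, each of the two comparisons costs at most $2/K$.
\end{proof}

We can now prove Theorem~\ref{Th:low}. Lemma~\ref{lem:reg}, applied to both parameters, and Lemma~\ref{lem:alpha} give
$$
\TV(Q,Q')\le\frac2K+\frac4K+\frac2K\le\frac12 .
$$
For large $c_0$ we have $\al'<2$. Moreover, $\al'-\al\ge\ep=(NK^{c_1})^{-(\lambda^r-1)}\ge\Delta_{N,r}$ for a suitable $c$. Finally, the events $\{|\wh\al-\al|<\Delta_{N,r}/2\}$ and $\{|\wh\al-\al'|<\Delta_{N,r}/2\}$ are disjoint. So the two error probabilities add up to at least $1-\TV(Q,Q')\ge1/2$. \hfill$\Box$

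\begin{thebibliography}{99}

\bibitem{AH} A.~Ayache and J.~Hamonier. Linear fractional stable motion: a wavelet estimator of the $\alpha$ parameter. {\em Statistics and Probability Letters}, 82:1569--1575, 2012. arXiv:1302.1674.

\bibitem{BLP} A.~Basse-O'Connor, R.~Lachi\`eze-Rey and M.~Podolskij. Power variation for a class of stationary increments L\'evy driven moving averages. {\em Annals of Probability}, 45:4477--4528, 2017.

\bibitem{Bil} P.~Billingsley. {\em Convergence of Probability Measures}. Second edition, Wiley, 1999.

\bibitem{Bur} D.~L. Burkholder. Sharp inequalities for martingales and stochastic integrals. {\em Ast\'erisque}, 157--158:75--94, 1988.

\bibitem{DI} T.~T.~N. Dang and J.~Istas. Estimation of the Hurst and the stability indices of a $H$-self-similar stable process. {\em Electronic Journal of Statistics}, 11:4103--4150, 2017.

\bibitem{DKL} R.~A. Davis, K.~Knight and J.~Liu. M-estimation for autoregressions with infinite variance. {\em Stochastic Processes and their Applications}, 40:145--180, 1992.

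\bibitem{DA} L.~Delbeke and P.~Abry. Stochastic integral representation and properties of the wavelet coefficients of linear fractional stable motion. {\em Stochastic Processes and their Applications}, 86:177--182, 2000.

\bibitem{IPW} P.~Indyk, E.~Price and D.~P. Woodruff. On the power of adaptivity in sparse recovery. In {\em Proceedings of FOCS}, 2011. arXiv:1110.3850.

\bibitem{LBM} Y.~Lan, M.~Banerjee and G.~Michailidis. Change-point estimation under adaptive sampling. {\em Annals of Statistics}, 37:1752--1791, 2009.

\bibitem{LaPe} G.~Last and M.~Penrose. {\em Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{LP} M.~M. Ljungdahl and M.~Podolskij. A minimal contrast estimator for the linear fractional stable motion. {\em Statistical Inference for Stochastic Processes}, 23:381--413, 2020.

\bibitem{MBM} A.~Mallik, M.~Banerjee and G.~Michailidis. M-estimation in multistage sampling procedures. arXiv:1401.1403.

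\bibitem{MOP} S.~Mazur, D.~Otryakhin and M.~Podolskij. Estimation of the linear fractional stable motion. {\em Bernoulli}, 26:226--252, 2020.

\bibitem{MP} F.~Mies and M.~Podolskij. Estimation of mixed fractional stable processes using high-frequency data. {\em Annals of Statistics}, 51:1946--1964, 2023.

\bibitem{PW} E.~Price and D.~P. Woodruff. Lower bounds for adaptive sparse recovery. In {\em Proceedings of SODA}, 2013. arXiv:1205.3518.

\bibitem{ST} G.~Samorodnitsky and M.~S. Taqqu. {\em Stable Non-Gaussian Random Processes}. Chapman and Hall, 1994.

\bibitem{Tak} K.~Takashima. Sample path properties of ergodic self-similar processes. {\em Osaka Journal of Mathematics}, 26:159--189, 1989.

\end{thebibliography}
\end{document}
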